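# Periodic Synchronization at Arbitrarily Long Delays: Invertible versus Singular Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider diffusively coupled identical oscillators with an exponentially stable limit cycle, where the incoming signals and the self-feedback carry a common delay. We ask whether a long enough delay must destroy synchronization at a fixed coupling strength. For a nonzero coupling matrix $H$, we prove that this happens for all smooth oscillators if and only if $H$ is invertible. In the invertible case no non-degeneracy condition is needed. For every singular $H\neq0$ we construct an oscillator that synchronizes on every connected undirected network for $0<\kappa<r_0/\rho_L$, along an unbounded sequence of shrinking delay intervals. Here $\rho_L$ is the Laplacian spectral radius, and $r_0$ is independent of the delay and of the network. For Stuart–Landau oscillators with integral gain control we find the exact critical coupling.

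## 1. Introduction

In networks of lasers and other fast oscillators, a signal may travel for many periods before it reaches a neighbor [2]. Whether such units can oscillate in unison depends on the local dynamics, on the graph, and on which variables are transmitted. For long delays, Flunkert et al. [3] related synchronizability to the spectrum of the graph. Sieber et al. [4] proved a stability criterion for periodic orbits, leaving aside the case in which the undelayed part has a Floquet exponent on the imaginary axis. That case always occurs when the coupling vanishes on the synchronous orbit.

For such couplings, the sufficient conditions of Steur and Nijmeijer [5] bound the product of coupling strength and delay. Maia, Macau, Pereira and Yanchuk [1] treated the long-delay limit. They showed that an equilibrium keeps a synchronization window $(0,r_0/\rho_L)$, whereas the window of a periodic orbit shrinks to zero under a non-degeneracy condition. However, for every oscillator this condition fails at two or more delays in each period (Remark 4.1). Higher-order phase reduction [6] gives weak-coupling expansions beyond the first order, but these do not address a fixed coupling strength as the delay grows. We ask whether synchronization can survive near the excluded delays.

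**Model and discussion of results:** We use the model of [1],
$$\dot x_j(t)=f(x_j(t))+\kappa\sum_{l=1}^nA_{jl}\,h\big(x_l(t-\tau)-x_j(t-\tau)\big),\qquad j=1,\dots,n,\tag{1.1}$$
with $x_j\in\mathbb R^q$, adjacency matrix $A$, and $h(0)=0$. The answer depends on the coupling matrix $H=Dh(0)$. It is assumed invertible in [1], but it is singular whenever only some of the variables are transmitted.

- (*i*) If $H$ is invertible, all sufficiently long delays destabilize the synchronous orbit. We require $f\in C^\infty$, or $f\in C^2$ when $H$ is diagonalizable (Theorem 3.1).
- (*ii*) For every singular $H\ne0$, some smooth oscillator keeps a window of the same form as that of an equilibrium, along an unbounded set of delays (Theorem 3.2).
- (*iii*) For rotating waves coupled through one complex amplitude, a single determinant decides between these behaviors (Theorem 5.1).

The mechanism behind (*ii*) is simplest for an oscillator that regulates its amplitude by integral feedback. At special delays, a phase mismatch acts only on the amplitude, and the uncoupled control variable cancels this action exactly. Detuning the delay by $O(1/\tau)$ then produces a restoring force weak enough to tolerate the long delay.

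Our proofs follow the phase exponent as an analytic function of the feedback gain, as Just et al. [7] did for delayed feedback control. Instability comes from an argument on omitted values, a tool used in stabilization problems by Blondel [8]. To show that the exponent is not constant, we take a large complex gain, following Thomas's argument against flat bands [9]. Jordan blocks of $H$ create small divisors, which we handle by isolating resonant Fourier modes in the spirit of Craig and Wayne [10].

Sec. 2 lists the assumptions and Sec. 3 states the results. Sec. 4 contains the spectral tools, Sec. 5 the main proofs, and Sec. 6 two Stuart–Landau examples.

## 2. Assumptions on the network model

Throughout, $n,q\ge2$, and $f$ and $h$ are at least of class $C^2$.

**Assumption 2.1.** The equation $\dot x=f(x)$ has a nonconstant solution $s(t)$ of minimal period $T$. Its Floquet multiplier $1$ is algebraically simple, and the others lie inside the unit circle.

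**Assumption 2.2.** The network has a directed spanning tree. Thus its Laplacian $L=\operatorname{diag}(\sum_lA_{jl})-A$ has eigenvalues $\mu_1=0$ and $\mu_2,\dots,\mu_n$ with positive real parts.

Put $\rho_L=\max_j|\mu_j|$ and $J(t)=Df(s(t))$. Linearize (1.1) at $x_1=\dots=x_n=s(t)$ and bring $L$ to triangular form. The diagonal blocks are the uncoupled variational equation and the transverse equations
$$\dot\xi(t)=J(t)\xi(t)+\sigma H\xi(t-\tau),\qquad \sigma=-\kappa\mu_j,\quad j=2,\dots,n.\tag{2.1}$$

We call synchronization *stable* if all Floquet exponents of these equations have negative real part, and *unstable* if one has positive real part. These properties imply, respectively, local exponential orbital stability and instability of the synchronous solution [11, Ch. 10]. Only the values of $f$ near the orbit matter.

## 3. Main Results

**Theorem 3.1** (Loss of synchronization for invertible couplings). *Let Assumption 2.1 hold and $\det H\ne0$. Suppose that $f\in C^\infty$ or that $H$ is diagonalizable over $\mathbb C$. For any $0<\sigma_1<\sigma_2$ there is $\tau_0$ such that, on every network satisfying Assumption 2.2, synchronization is unstable whenever*
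$$\tau>\tau_0\qquad\text{and}\qquad\sigma_1\le|\kappa|\rho_L\le\sigma_2.$$

**Theorem 3.2** (Persistence for singular couplings). *Let $H\neq0$ and $\det H=0$. There is an $f\in C^\infty$ satisfying Assumption 2.1 with the following property. There are $r_0,c_0>0$, $\eta_0\in[0,T)$, and open intervals $I_N$, $N\ge1$, of length $c_0/N$ with an endpoint at $\eta_0+NT$, such that on every network satisfying Assumption 2.2 synchronization is stable whenever*
$$\tau\in\bigcup_{N\ge1}I_N\qquad\text{and}\qquad0<\kappa<r_0\min_{j\ge2}\operatorname{Re}\frac1{\mu_j}.\tag{3.1}$$

For undirected networks the window in (3.1) is $(0,r_0/\rho_L)$. For a directed ring of any size it is $(0,r_0/2)$. The two theorems give the following characterization.

**Corollary 3.1.** *A matrix $H\ne0$ is invertible if and only if, for every $f\in C^\infty$ and every network satisfying our assumptions, and every $\kappa\ne0$, synchronization is unstable for all sufficiently large $\tau$.*

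The oscillators in Theorem 3.2 are special, and we make no claim of genericity. The shrinking of the intervals $I_N$ cannot be avoided.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, fix any $H$ and $\kappa\ne0$. The measure of the set of $\tau\in[NT,(N+1)T]$ with stable synchronization tends to zero as $N\to\infty$.*

An explicit instance of persistence is the Stuart–Landau oscillator with integral gain control,
$$\dot z=(\alpha+u+i\beta-|z|^2)z,\qquad\dot u=\gamma(\alpha-|z|^2),\qquad\alpha,\beta,\gamma>0,\tag{3.2}$$
with $(z,u)\in\mathbb C\times\mathbb R$ and limit cycle $(\sqrt\alpha e^{i\beta t},0)$.

**Theorem 3.3** (Exact critical coupling). *Couple the oscillators (3.2) through $H(z,u)=(z,0)$ on a connected undirected network, and set*
$$\kappa_c=\frac{r_*}{\rho_L},\qquad r_*=\begin{cases}(2\alpha\gamma)^{1/2},&\gamma\le\alpha,\\ \big(4\alpha^3(2\gamma-\alpha)\big)^{1/4},&\gamma\ge\alpha.\end{cases}$$

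- (I) *If $0<\kappa<\kappa_c$, there is $\theta>0$ such that synchronization is stable for all $\tau\ge1$ with $0<\tau\cos\beta\tau\le\theta$.*
- (II) *If $\kappa>\kappa_c$, synchronization is unstable for all sufficiently large $\tau$.*

## 4. Preliminaries: variational equation and spectral theory

### 4.1. The phase exponent

Let $X^0$ be the space of $T$-periodic, locally square integrable functions with values in $\mathbb C^q$, and let $X^1$ be the corresponding Sobolev space of order one. Write
$$\mathcal Ly=\dot y-Jy,\qquad (S_\eta y)(t)=y(t-\eta).$$
A number $\lambda$ is a Floquet exponent of (2.1) if and only if
$$(\mathcal L+\lambda-gHS_\eta)y=0\tag{4.1}$$
has a nonzero solution $y\in X^1$ for $\eta=\tau$ and $g=\sigma e^{-\lambda\tau}$; see [4, Sec. 2.1]. Exponents are defined modulo $2\pi i/T$, so we may take $|\operatorname{Im}\lambda|\le\pi/T$.

Let $p=\dot s$, and let $Z$ be the periodic solution of $\dot Z=-J^\top Z$ with $Z\cdot p=1$. Define
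$$\langle Z,y\rangle=\frac1T\int_0^TZ\cdot y\,dt,\qquad a(\eta)=\langle Z,HS_\eta p\rangle.$$
The function $a$ is real, $T$-periodic and $C^1$.

**Lemma 4.1.** *There are $r,\delta,C>0$ and a function $\Lambda(g,\eta)$, holomorphic in $|g|<r$ and $T$-periodic in $\eta$, such that $|\Lambda|<\delta$ and*
$$\Lambda(g,\eta)=a(\eta)g+O(g^2),\qquad|\Lambda(g,\eta)-\Lambda(g,\eta')|\le C|\eta-\eta'|.$$
*Suppose that $|g|<r$, and that either $|\lambda|<\delta$, or $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\pi/T$. Then (4.1) has a nonzero solution if and only if $\lambda=\Lambda(g,\eta)$.*

*Proof.* The kernel of $\mathcal L$ is $\mathbb Cp$, and its range is the kernel of $\langle Z,\cdot\rangle$. Hence $(y,e)\mapsto(\mathcal Ly-ep,\langle Z,y\rangle)$ is an isomorphism from $X^1\times\mathbb C$ to $X^0\times\mathbb C$. For small $\lambda$ and small operators $K:X^1\to X^0$, the system
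$$(\mathcal L+\lambda-K)y=ep,\qquad\langle Z,y\rangle=1$$
therefore has a unique solution, analytic in $(\lambda,K)$. The operator $\mathcal L+\lambda-K$ has a kernel exactly when $e=0$.

Pairing with $Z$ gives $e=\lambda-\langle Z,Ky\rangle$. By the implicit function theorem, for $|\lambda|<\delta$ and small $K$, the equation $e=0$ defines an analytic function $\lambda=\langle Z,Kp\rangle+O(\|K\|^2)$. Substitute $K=gHS_\eta$. The Lipschitz bound follows from $\|S_\eta-S_{\eta'}\|_{X^1\to X^0}\le|\eta-\eta'|$.

On the part of the half-strip where $|\lambda|\ge\delta$, Assumption 2.1 makes $\mathcal L+\lambda$ invertible. Its inverse is uniformly bounded on $X^0$, by compactness and by the bound $(\operatorname{Re}\lambda-\|J\|_\infty)^{-1}$ for large $\operatorname{Re}\lambda$. After reducing $r$, equation (4.1) has only the zero solution there. ∎

**Remark 4.1.** The non-degeneracy condition in [1] says that the zero exponent moves to first order in $\sigma$, that is, $a(\tau)\ne0$. Since $\int_0^Tp\,dt=0$, the function $a$ has mean zero. It therefore vanishes at least twice per period.

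**Definition 4.1** (Flat delay). A number $\eta$ is a *flat delay* if $\mathcal Ly=gHS_\eta y$ has a nonzero solution $y\in X^1$ for every $g\in\mathbb C$.

By the analytic Fredholm theorem, the set of such $g$ is either discrete or all of $\mathbb C$. Thus $\eta$ is flat if and only if $\Lambda(\cdot,\eta)\equiv0$. In particular, $a(\eta)=0$ at a flat delay.

### 4.2. Spectrum for long delays

**Lemma 4.2** (Instability). *Let $\tau_k\to\infty$, $\tau_k\to\eta$ modulo $T$, and $\sigma_k\to\sigma\ne0$. If $\eta$ is not flat, then for all large $k$ equation (2.1) with parameters $(\sigma_k,\tau_k)$ has an exponent with positive real part.*

*Proof.* Suppose this fails along a subsequence. Fix $0<\rho<\min(r,|\sigma|)$ and consider
$$F_k(g)=\frac g{\sigma_k}\,e^{\tau_k\Lambda(g,\tau_k)},\qquad0<|g|<\rho.$$
If $F_k(g)=1$, then $\lambda=\Lambda(g,\tau_k)$ satisfies $g=\sigma_ke^{-\lambda\tau_k}$ and is a Floquet exponent. For large $k$ its real part is positive, because $|g|<|\sigma_k|$. So the $F_k$ omit both $0$ and $1$. By Montel's theorem, a subsequence converges locally uniformly, either to a holomorphic function or to infinity.

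However, $\Lambda(\cdot,\eta)$ is nonconstant and vanishes at $0$, so its real part takes both signs in the punctured disc. Hence $F_k\to\infty$ at one point and $F_k\to0$ at another, a contradiction. ∎

**Lemma 4.3** (Stability). *If an oscillator has a flat delay $\eta_0\in[0,T)$ with $a'(\eta_0)\ne0$, then it has the property stated in Theorem 3.2.*

*Proof.* Near $\eta_0$ we have $|\eta-\eta_0|\le C|a(\eta)|$. Since $\Lambda(\cdot,\eta_0)\equiv0$, Lemma 4.1 gives $|\Lambda(g,\eta)|\le C|a(\eta)|$ for $|g|<r$. Cauchy's estimates yield
$$|\Lambda(g,\eta)-a(\eta)g|\le C|a(\eta)||g|^2,\qquad|g|\le r/2.\tag{4.2}$$
Let $I_N$ consist of the delays $\eta_0+NT+\varepsilon$ with $\varepsilon a'(\eta_0)>0$ and $|\varepsilon|<c_0/N$. For small $c_0$, estimate (4.2) applies on every $I_N$, and $0<\tau a(\tau)\le1$ there.

Let $\tau\in I_N$ and $|\sigma|\le r/2$, and suppose that $\lambda$ is an exponent with $\operatorname{Re}\lambda\ge0$ and $|\operatorname{Im}\lambda|\le\pi/T$. Then $g=\sigma e^{-\lambda\tau}$ satisfies $|g|\le|\sigma|$, so $\lambda=\Lambda(g,\tau)$. By (4.2), $|\lambda\tau|\le C|\sigma|$, and hence $|g-\sigma|\le|\sigma||\lambda\tau|\le C|\sigma|^2$. Using (4.2) again,
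$$\big|\lambda/a(\tau)-\sigma\big|\le C_1|\sigma|^2,$$
where $C_1$ depends only on $f$ and $H$. Thus $\operatorname{Re}\sigma+C_1|\sigma|^2\ge0$.

Take $r_0=\min(r/2,1/C_1)$. Under (3.1), each $\sigma=-\kappa\mu_j$ satisfies $|\sigma|<r/2$ and
$$\operatorname{Re}\sigma+C_1|\sigma|^2=\kappa|\mu_j|^2\big(C_1\kappa-\operatorname{Re}\mu_j^{-1}\big)<0.$$
So no such exponent exists. ∎

## 5. Proof of the main theorems

### 5.1. Invertible couplings: Theorem 3.1

**Lemma 5.1.** *Under the hypotheses of Theorem 3.1, no delay is flat.*

*Proof.* Rescale time so that $T=2\pi$, and fix $\eta$. In Fourier coefficients, $\mathcal Ly=gHS_\eta y$ reads
$$(g-B+W)y=0,\tag{5.1}$$
where
$$B=\operatorname{diag}(B_k)_{k\in\mathbb Z},\qquad B_k=ike^{ik\eta}H^{-1},\qquad W_{kl}=e^{ik\eta}H^{-1}\hat J_{k-l}.$$
The operator $W$ is bounded on $\ell^2(\mathbb Z;\mathbb C^q)$. We must find one $g$ for which (5.1) forces $y=0$.

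Let $\nu_1,\dots,\nu_q$ be the eigenvalues of $H$, with multiplicity. Those of $B_k$ are $b_{k,j}=ike^{ik\eta}/\nu_j$. Put $d_k(z)=\min_j|z-b_{k,j}|$. If $R\geq1$, $|z|\le3R$, $0<d\le R$ and $d_k(z)\ge d$, then
$$\|(z-B_k)^{-1}\|\le CR^{q-1}d^{-q}.\tag{5.2}$$
For $|k|\le6\|H\|R$ this is Cramer's rule. For larger $|k|$, a Neumann series gives the stronger bound $C/R$.

*Step 1: two cases without small divisors.* If $H$ is diagonalizable, then $\|(z-B_k)^{-1}\|\le C/d_k(z)$. Only $O(R)$ of the points $b_{k,j}$ lie in $|z|\le2R$. Comparing areas, we find $g$ with $|g|\le R$ and $\inf_kd_k(g)\ge\sqrt R/C$.

If $\eta/2\pi$ is rational, the points $b_{k,j}$ lie on finitely many lines through the origin. We can then choose $|g|=R$ with $\inf_kd_k(g)\ge R/C$ and apply (5.2).

In both cases $\|(g-B)^{-1}\|\,\|W\|<1$ for large $R$, so $y=0$.

*Step 2: separation of resonances.* Now let $J$ be smooth and $\eta/2\pi$ irrational. Let $Q$ be a large denominator of a continued fraction convergent of $\eta/2\pi$. For $0<|m|<Q$, the distance from $m\eta/2\pi$ to $\mathbb Z$ exceeds $1/(2Q)$, so $|e^{im\eta}-1|\ge2/Q$. Set
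$$R=Q^{4q},\qquad d=R/Q^2.$$
The bound in (5.2) becomes $CQ^{-2q}$.

Call a set of at most $Q$ consecutive integers a *segment*. If $k\ne k'$ lie in one segment and $|b_{k,j}|\ge R/2$, then
$$|b_{k,j}-b_{k',j}|\ge R/Q-Q/|\nu_j|\ge Qd/2.$$
Write $B_I,W_I$ for the restrictions of $B,W$ to a segment $I$. For $R\le|g|\le2R$ and large $Q$, it follows that
$$B_I\text{ has at most }q\text{ eigenvalues, with multiplicity, in }|z-g|<(2q+3)d.\tag{5.3}$$

*Step 3: choice of $g$.* Consider the segments that meet $[-3\|H\|R,3\|H\|R]$. The corresponding matrices $B_I-W_I$ have $O(RQ^2)=o(R^2)$ eigenvalues in total. Choose $g$ with $R\le|g|\le2R$ at distance at least $1$ from all of them. We claim that for each such segment
$$\|(g-B_I+W_I)^{-1}\|\le R^q.\tag{5.4}$$

By (5.3), one of the $q+1$ circles $|z-g|=\rho$, with $\rho\in\{2d,4d,\dots,(2q+2)d\}$, has distance at least $d$ from the spectrum of $B_I$. On this circle, (5.2) and a Neumann series give
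$$\|(z-B_I+tW_I)^{-1}\|\le1,\qquad0\le t\le1.$$
No eigenvalue crosses the circle as $t$ varies. So $B_I-W_I$ has $m\le q$ eigenvalues $g_1,\dots,g_m$ inside it, counted with multiplicity. The function
$$z\mapsto\prod_{i=1}^m(z-g_i)\,(z-B_I+W_I)^{-1}$$
is holomorphic in the disc, and its norm on the boundary is at most $(2\rho)^m\le R^q$. The maximum principle and $|g-g_i|\ge1$ give (5.4).

*Step 4: localization.* Suppose that (5.1) has a nonzero solution for this $g$. Normalize it by $\max_k|y_k|=|y_{k_0}|=1$. We write $O(Q^{-\infty})$ for a quantity bounded by $C_mQ^{-m}$ for every $m$, with $C_m$ depending only on $m$, $J$ and $H$.

Call $k$ *resonant* if $d_k(g)<d$. By (5.3), each segment contains at most $q$ resonant indices. For nonresonant $k$, equations (5.1), (5.2) and the rapid decay of $\hat J$ give
$$|y_k|\le\tfrac12\max_{|l-k|\le\sqrt Q}|y_l|+O(Q^{-\infty}).\tag{5.5}$$
Hence $k_0$ is resonant, and so $|k_0|\le3\|H\|R$. Put $\ell=Q/(16q)$. Iterating (5.5) $\lfloor\ell/\sqrt Q\rfloor$ times shows that $y_k=O(Q^{-\infty})$ whenever $k$ is at distance at least $\ell$ from all resonant indices.

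At most $q$ resonant indices lie within $Q/3$ of $k_0$. On each side of $k_0$ in this range, there is therefore an integer at distance at least $2\ell$ from all resonant indices. Let $I\ni k_0$ be the segment with these two endpoints. Restricting (5.1) to $I$ gives
$$(g-B_I+W_I)y_I=-\Big(\sum_{l\notin I}W_{kl}y_l\Big)_{k\in I}.$$
If $l\notin I$ is within $\ell$ of an endpoint, then $y_l=O(Q^{-\infty})$. Otherwise $|l-k|>\ell$, and the norms $\|W_{kl}\|$ of these terms sum to $O(Q^{-\infty})$. By (5.4),
$$1\le\|y_I\|\le Q^{4q^2}\,O(Q^{-\infty}),$$
which is false for large $Q$. ∎

*Proof of Theorem 3.1.* One of the transverse equations has $|\sigma|=|\kappa|\rho_L$. If the theorem failed, there would be a sequence of equations (2.1), with $\tau\to\infty$ and $|\sigma|\in[\sigma_1,\sigma_2]$, having no exponent of positive real part. Along a subsequence, $\sigma$ converges and $\tau$ converges modulo $T$. Lemmas 5.1 and 4.2 give a contradiction. ∎

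This last argument applies to any pair $f,H$ without flat delays.

*Proof of Proposition 3.1.* Fix $\eta\in[0,T]$ and let $\tau=\eta+NT$. If $\eta$ is flat, then $0$ is a transverse exponent for every $N$. Otherwise Lemma 4.2 gives instability for large $N$. In both cases the indicator of stability tends to zero, and dominated convergence applies. ∎

### 5.2. Rotating waves

Consider $C^2$ oscillators with a complex amplitude $z$ and internal variables $u\in\mathbb R^m$, coupled only through $z$:
$$\dot z=F(|z|^2,u)z,\qquad\dot u=G(|z|^2,u),\qquad H(z,u)=(\nu z,0),\quad\nu\in\mathbb C\setminus\{0\}.\tag{5.6}$$

**Theorem 5.1.** *Let (5.6) have a solution $(\sqrt\alpha e^{i\beta t},u_0)$ satisfying Assumption 2.1, and put $E=\partial_uG(\alpha,u_0)$. If $\det E\ne0$, the conclusion of Theorem 3.1 holds. If $\det E=0$, the oscillator has the property stated in Theorem 3.2.*

*Proof.* Write perturbations as $(\sqrt\alpha e^{i\beta t}(\xi_1+i\xi_2),v)$. This $T$-periodic change of variables turns $J(t)$ into a constant real matrix $J_0$, with zero second column and lower right block $E$. It turns $HS_\eta$ into $M_\eta S_\eta$, where the real matrix $M_\eta$ multiplies $\xi_1+i\xi_2$ by $\nu e^{-i\beta\eta}$ and annihilates $v$.

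By Lemma 4.1, for small $g$ the number $\Lambda(g,\eta)$ is the eigenvalue of $J_0+gM_\eta$ near zero. Let $\Pi\ne0$ be the product of the nonzero eigenvalues of $J_0$. The determinant of $J_0+gM_\eta$ has degree at most two in $g$, and so
$$\det(J_0+gM_\eta)=\Pi\,a(\eta)\,g+|\nu|^2(\det E)\,g^2.$$
Thus $\eta$ is flat exactly when $a(\eta)=0$ and $\det E=0$. This proves the first assertion.

Moreover, $a(\eta)=Z_0\cdot M_\eta e_2$, where $Z_0$ is the left null vector of $J_0$ with $Z_0\cdot e_2=1$. This is a nonzero sinusoid in $\eta$, so it has simple zeros. Lemma 4.3 gives the second assertion. ∎

For the oscillator (3.2),
$$J_0=\begin{pmatrix}-2\alpha&0&1\\0&0&0\\-2\alpha\gamma&0&0\end{pmatrix}.\tag{5.7}$$
Its nonzero eigenvalues are the roots of $P(\lambda)=\lambda^2+2\alpha\lambda+2\alpha\gamma$, which have negative real parts. So Assumption 2.1 holds, and $E=0$.

### 5.3. Singular couplings: Theorem 3.2

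By Lemma 4.3, it suffices to construct an oscillator with a flat delay at which $a'\ne0$. We make three reductions.

First, it is enough to work on an $H$-invariant subspace $V$. Given an oscillator $f_V$ on $V$, choose a complement $V'$ and set $f(x+x')=f_V(x)-x'$. This preserves Assumption 2.1, the function $a$, and the flatness of a delay. Every singular $H\ne0$ has an invariant subspace on which it takes one of the following forms:

- (A) $H(z,u)=(\nu z,0)$ on $\mathbb C\times\mathbb R$, if $H$ has a nonreal eigenvalue $\nu$;
- (B) $H(x_1,x_2)=(0,x_1)$, if $H$ is nilpotent;
- (C) $H(x_1,x_2)=(\nu x_1,0)$, if $H$ has a real eigenvalue $\nu\ne0$.

Second, we may prescribe the orbit and its linearization. Let $s(t)$ be a smooth regular simple closed curve, and let $J(t)$ be a smooth periodic matrix with $Jp=\dot p$. For $x$ near the curve, let $t(x)$ be the parameter of the nearest point, and put
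$$f(x)=p(t(x))+J(t(x))\big(x-s(t(x))\big).$$
Then $f(s)=p$ and $Df(s)=J$, and a cutoff extends $f$ to the whole space. In the plane, Assumption 2.1 is equivalent to $\int_0^T\operatorname{tr}J\,dt<0$.

Third, $\eta$ is flat if $Hp\not\equiv0$ and some periodic $y_1$ satisfies
$$Hy_1=0,\qquad\mathcal Ly_1=HS_\eta p.\tag{5.8}$$
Indeed, $y=p+gy_1$ is then a nonzero solution for every $g$.

*Proof of Theorem 3.2.* **Case (A).** Use the oscillator (3.2). The proof of Theorem 5.1 supplies the required flat delay.

In the other two cases we take $T=4$ and $\eta_0=2$. We write $p=(p_1,p_2)$ and $\phi(t)=p_1(t-2)$.

**Case (B).** Choose a smooth simple closed curve that contains a vertical segment. Parametrize it so that $p_1$ has compact support in $(0,1)$ modulo $4$, and $p_2>0$ on $[1,4]$. The speed on $(1,4)$ can be changed freely, provided it stays positive and keeps its integral. We arrange that
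$$p_2=\frac{v_0}{1+\varepsilon\dot\phi}\qquad\text{on }[2,3],$$
with small $v_0,\varepsilon>0$. Take
$$J=\frac{\dot p\,p^\top}{|p|^2}-\Big(\mathbb I-\frac{p\,p^\top}{|p|^2}\Big).$$
Then $Jp=\dot p$ and $\int_0^4\operatorname{tr}J\,dt=-4$.

The function $\phi$ is supported in $(2,3)$, and $\int\phi=\int\phi\dot\phi=0$. Hence $\psi(t)=\int_2^t\phi/p_2$, defined on $[2,3]$, extends by zero to a smooth periodic function. The function $y_1=\psi p$ is vertical, and $\mathcal Ly_1=\dot\psi p=(0,\phi)$. This is (5.8).

On $[2,3]$, the identity $Z\cdot p=1$ gives $Z_2=1/p_2$. Therefore
$$a'(2)=-\frac14\int_2^3\frac{\dot\phi}{p_2}\,dt=-\frac{\varepsilon}{4v_0}\int_2^3\dot\phi^2\,dt\ne0.$$

**Case (C).** Multiplying $H$ by a nonzero real number affects neither flatness nor the condition $a'\ne0$, so let $\nu=1$. Take $s=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ real analytic and
$$\dot\vartheta>0,\qquad\vartheta(0)=0,\qquad\vartheta(1)=\pi,\qquad\vartheta(t+4)=\vartheta(t)+2\pi.$$
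Then $p_1<0$ on $(0,1)$ and $p_1>0$ on $(1,4)$, so $\phi>0$ on $[0,1]$. The zeros $t=0,1$ of $p_1$ are simple, and at both of them $\dot p_1=-\dot\vartheta p_2$.

Choose a smooth periodic $w>0$ such that
$$w=\phi/\dot\vartheta\quad\text{and}\quad\dot w/w=\dot p_2/p_2\qquad\text{at }t=0,1,\tag{5.9}$$
and define
$$J=\begin{pmatrix}(\dot p_1+\phi p_2/w)/p_1&-\phi/w\\[2pt](\dot p_2-p_2\dot w/w)/p_1&\dot w/w\end{pmatrix}.\tag{5.10}$$
By (5.9), the numerators in the first column vanish at the zeros of $p_1$, so $J$ is smooth. Substitution shows that $Jp=\dot p$ and that $y_1=(0,w)$ satisfies (5.8).

Just to the right of $t=0$ we have $\phi p_2/p_1<0$. Adding to $1/w$ a large positive bump supported there makes $\int_0^4\operatorname{tr}J\,dt$ negative and preserves (5.9). So we may suppose that Assumption 2.1 holds.

It remains to arrange that $a'(2)=-\frac14\int_0^4Z_1\dot\phi\,dt\ne0$. The normalized adjoint solution is characterized among periodic functions by
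$$Z\cdot p=1,\qquad\frac d{dt}(wZ_2)=\phi Z_1.\tag{5.11}$$
Indeed, apart from the normalization, these identities say that $\dot Z+J^\top Z$ is orthogonal to $p$ and $y_1$, which span the plane except at $t=0,1$.

Choose an open interval $U\subset(0,1)$ near $0$ on which $p_2$ and $Z_2$ are positive. This is possible because $Z_2p_2=1$ at $t=0$. For $\chi\in C_c^\infty(U)$ small in $C^1$, put
$$\tilde Z_1=Z_1+\frac{\dot\chi}\phi,\qquad\tilde Z_2=\frac{1-p_1\tilde Z_1}{p_2},\qquad\tilde w=\frac{wZ_2+\chi}{\tilde Z_2}$$
on $U$, leaving all three functions unchanged elsewhere. Then $\tilde w>0$, conditions (5.9) and (5.11) still hold, and the integral of the trace stays negative. Thus $\tilde Z$ is the adjoint solution for the matrix (5.10) built from $\tilde w$. The value of $a'(2)$ changes by
$$\frac14\int_U\chi\,\frac{d^2}{dt^2}\ln\phi\,dt.$$
This is nonzero for a suitable $\chi$. Otherwise the analytic function $\phi$ would be an exponential, although it has zeros. So we can arrange $a'(2)\ne0$. ∎

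## 6. Example: Coupled Stuart–Landau systems

### 6.1. Integral gain control

*Proof of Theorem 3.3.* In the rotating frame, the transverse equations have constant coefficients. Put $c=\cos\beta\tau$ and $g=\sigma e^{-\lambda\tau}$. By (5.7), their characteristic equation is
$$\det(\lambda\mathbb I-J_0-gM_\tau)=\lambda\big(P(\lambda)+g^2\big)-cg\big(P(\lambda)+\lambda^2\big)=0.\tag{6.1}$$
In particular $a(\tau)=\cos\beta\tau$. Minimizing $|P(i\omega)|^2=(2\alpha\gamma-\omega^2)^2+4\alpha^2\omega^2$ gives $\min_{\omega\in\mathbb R}|P(i\omega)|=r_*^2$. By the maximum principle for $1/P$, we have $|P|\ge r_*^2$ on the closed right half-plane.

(I) All transverse values of $\sigma$ lie in $[-\kappa\rho_L,0)$. Suppose that (6.1) has a root with $\operatorname{Re}\lambda\ge0$. Then $|g|\le\kappa\rho_L<r_*$, so the quotient in
$$\lambda=cg\,\frac{P(\lambda)+\lambda^2}{P(\lambda)+g^2}$$
is bounded independently of $\lambda$ and $\tau$. Hence $|\lambda|\le|\lambda\tau|\le C\theta$, and
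$$\frac\lambda{c\sigma}=\frac{2\alpha\gamma}{2\alpha\gamma+\sigma^2}+O(\theta).$$
Since $c\sigma<0$, this gives $\operatorname{Re}\lambda<0$ for small $\theta$, a contradiction.

(II) Take $\sigma=-\kappa\rho_L$, and suppose that there is no unstable exponent along some sequence $\tau_k\to\infty$. By Lemma 4.2, all its limit points modulo $T$ are flat, so $\cos\beta\tau_k\to0$. Choose $\omega\ne0$ with $|P(i\omega)|<\sigma^2$, and pass to a subsequence with $e^{-2i\omega\tau_k}\to e^{i\varphi}$. For $\lambda=i\omega+\zeta/\tau_k$, the determinant in (6.1) converges, locally uniformly in $\zeta$, to
$$i\omega\big(P(i\omega)+\sigma^2e^{i\varphi}e^{-2\zeta}\big).$$
This function has a zero with $\operatorname{Re}\zeta>0$. Hurwitz's theorem gives an unstable exponent for large $k$, a contradiction. ∎

### 6.2. Synchronization loss versus unequal delays

Theorem 3.1 also depends on the delay being common to all links. Consider the oscillator $\dot z=(\alpha+i\beta-|z|^2)z$ of [1], with $\alpha,\beta>0$, $H=\mathbb I$ and $T=2\pi/\beta$. We use a half-period cancellation, as in the control scheme of Nakajima and Ueda [12].

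**Proposition 6.1.** *Couple an even number $n$ of these oscillators on the complete graph. In the $l$-th term of (1.1), replace $\tau$ by $\tau_+$ for half of the indices $l$ and by $\tau_-$ for the others, where*
$$\tau_\pm=NT\pm(T/4-\varepsilon).$$
*There is $c_0=c_0(\alpha,\beta)>0$ such that the synchronous orbit is exponentially orbitally stable for all $N\ge1$, $0<\varepsilon<c_0/N$ and $0<\kappa n\le\sqrt{\alpha\beta/\pi}$.*

*Proof.* Put $k=\kappa n/2$, so that $k^2T\le\alpha/2$. The linearized difference of any two nodes satisfies
$$\dot\xi=J\xi-k\xi(t-\tau_+)-k\xi(t-\tau_-).$$
In the rotating frame, its characteristic equation is $(\lambda+2\alpha-G_1)(\lambda-G_1)+G_2^2=0$, where
$$G_1=-k\sin(\beta\varepsilon)\,(e^{-\lambda\tau_+}+e^{-\lambda\tau_-}),\qquad G_2=-k\cos(\beta\varepsilon)\,(e^{-\lambda\tau_+}-e^{-\lambda\tau_-}).$$

Suppose that a root has $\operatorname{Re}\lambda\ge0$. Then $|G_2|\le k\min(2,|\lambda|T/2)$, so $|G_2|^2\le\alpha|\lambda|/2$. For small $c_0$ we also have $|G_1|\le2k\beta\varepsilon\le\alpha$, and hence $|\lambda+2\alpha-G_1|\ge\alpha$. It follows that
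$$|\lambda-G_1|\le|\lambda|/2.\tag{6.2}$$

Thus $|\lambda|\le4k\beta\varepsilon$, and $|\lambda|\tau_\pm\le1$ for small $c_0$. Consequently $G_1\ne0$ and $|\arg(-G_1)|\le1$. By (6.2), $\lambda\ne0$ and $|\arg(G_1/\lambda)|\le\pi/6$. So $|\arg(-\lambda)|\le1+\pi/6<\pi/2$, contradicting $\operatorname{Re}\lambda\ge0$. ∎
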